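\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,bm,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\rr}{r_{\star}}
\newcommand{\ds}{\delta_{\star}}
\newcommand{\dsh}{\delta_{\mathrm{sharp}}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\sh}{\sigma_{\mathrm{head}}}
\newcommand{\stl}{\sigma_{\mathrm{tail}}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cG}{\mathsf{G}}
\newcommand{\cH}{\mathsf{H}}
\newcommand{\cK}{\mathsf{K}}
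\newcommand{\cR}{\mathsf{R}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cX}{\mathsf{X}}
\newcommand{\cY}{\mathsf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\normtwo}[1]{\lVert #1\rVert_{2}}
\newcommand{\normone}[1]{\lVert #1\rVert_{1}}
\newcommand{\normzero}[1]{\lVert #1\rVert_{0}}
\newcommand{\norminf}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\normF}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\normop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\normnuc}[1]{\lVert #1\rVert_{\mathrm{nuc}}}
\DeclareMathOperator{\RIPm}{RIP}
\DeclareMathOperator{\RIPv}{rip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\begin{document}
\title{Exact Restricted Isometry Thresholds for\\
Rank-Restricted Matrix LASSO at Every Search Rank}
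\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the restricted isometry threshold for recovery at global minima of the rank-restricted matrix LASSO as a function of the search rank. For target rank $\rr$, search rank $r\ge\rr$, and RIP order $k\ge2$, write $t=k/\rr$ and $\kappa=r/\rr$. R.~Y.~Zhang recently proved recovery at all search ranks below the Cai--Zhang curve $\dsh(t)$. We show that for $t>4/3$ and $t-1<\kappa<t-1+\sqrt{t(t-1)}$, the true threshold is the strictly larger number $\ds=(\kappa^{2}+t-1)/(\kappa^{2}+2\kappa-t+1)$. It equals $1$ when $\kappa\le t-1$, and $\dsh(t)$ in the remaining cases. These values are exact for every triple of integers $(k,\rr,r)$. Below the threshold, the Frobenius error is at most $9\sqrt{\rr}\,\lambda/(1-\delta/\ds)$ for all $\lambda\gtrsim\normop{\A^{*}(\xi)}$. We extend the threshold to a prescribed ratio between $\lambda$ and $\normop{\A^{*}(\xi)}$, and prove the same results for the sparsity-restricted vector LASSO.
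\end{abstract}

\section{Introduction}

Consider a matrix $X_{\star}\in\R^{d_{1}\times d_{2}}$ with $\rank(X_{\star})\le\rr$, observed through
\begin{equation}
b=\A(X_{\star})+\xi\in\R^{m},
\end{equation}
where $\A$ is linear and $\xi$ is noise. Large instances are usually solved by writing the estimate as a product of two factors with $r\ge\rr$ columns, and penalizing the squared Frobenius norms of the factors. At a global minimum, the product solves the rank-restricted matrix LASSO
\begin{equation}
X_{\lambda,r}\in\Argmin_{\rank(X)\le r}\left\{ \tfrac{1}{2}\normtwo{\A(X)-b}^{2}+\lambda\normnuc X\right\} .\label{eq:lasso}
\end{equation}
We study this estimator under the usual assumption on $\A$.

\begin{defn}[Restricted isometry]
We write $\A\in\RIPm(\delta,k)$ if $\bigl|\normtwo{\A(E)}^{2}-\normF E^{2}\bigr|\le\delta\normF E^{2}$ whenever $\rank(E)\le k$. For a matrix $A$, we write $A\in\RIPv(\delta,k)$ if $\bigl|\normtwo{Ae}^{2}-\normtwo e^{2}\bigr|\le\delta\normtwo e^{2}$ whenever $\normzero e\le k$.
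\end{defn}

Set $t=k/\rr$, and define
\begin{equation}
\dsh(t)\coloneqq\begin{cases}
t/(4-t), & t\le4/3,\\
\sqrt{(t-1)/t}, & t>4/3,
\end{cases}\qquad
\cC(t)\coloneqq\begin{cases}
1, & t\le4/3,\\
t-1+\sqrt{t(t-1)}, & t>4/3.
\end{cases}
\end{equation}
R.~Y.~Zhang~\cite[Thm.~2]{Zhang2026} proved that if $\delta<\dsh(t)$ and $\lambda\gtrsim\normop{\A^{*}(\xi)}$, then (\ref{eq:lasso}) has error $O(\sqrt{\rr}\,\lambda)$ for all $r\ge\rr$. He also gave counterexamples when $\delta\ge\dsh(t)+1/\rr$ and $r\ge\cC(t)\rr$~\cite[Thm.~22]{Zhang2026}. Thus $\dsh(t)$ is the best threshold that holds uniformly in $r$ and $\rr$.

The purpose of factorization, however, is to keep $r$ small, and those counterexamples need a search rank of about $2k$ when $t$ is large. This leaves the following question.
\begin{quote}
\emph{For a given search rank, how large can the RIP constant be before the global minima stop recovering the ground truth?}
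\end{quote}
Our main theorem answers it for all $k$, $\rr$, and $r$.

\begin{thm}[Threshold at every search rank]\label{thm:main}
Fix integers $r\ge\rr\ge1$ and $k\ge2$. Set $t=k/\rr$, $\kappa=r/\rr$, and
\begin{equation}
\ds(t,\kappa)\coloneqq\begin{cases}
1, & \kappa\le t-1,\\[0.5ex]
\dfrac{\kappa^{2}+t-1}{\kappa^{2}+2\kappa-t+1}, & t-1<\kappa<\cC(t),\\[2ex]
\dsh(t), & \kappa\ge\cC(t).
\end{cases}\label{eq:threshold}
\end{equation}
\begin{itemize}
\item \emph{(Sufficiency)} Let $\rank(X_{\star})\le\rr$ and $\A\in\RIPm(\delta,k)$ with $\delta<\ds(t,\kappa)$. For $\lambda>0$, all global minimizers in (\ref{eq:lasso}) obey
\begin{equation}
\lambda\gtrsim\normop{\A^{*}(\xi)}\implies\normF{X_{\lambda,r}-X_{\star}}\le\frac{9\sqrt{\rr}\,\lambda}{1-\delta/\ds(t,\kappa)},\label{eq:err}
\end{equation}
with a hidden constant determined by $\delta$, $t$, and $\kappa$.
\item \emph{(Necessity)} For each $\delta>\ds(t,\kappa)$, there are $X_{\star}$ of rank $\rr$ and $\A\in\RIPm(\delta,k)$ such that, with $\xi=0$ and any $\lambda>0$, all global minimizers in (\ref{eq:lasso}) obey
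\begin{equation}
\normF{X_{\lambda,r}-X_{\star}}\ge\normF{X_{\star}}.\label{eq:fail}
\end{equation}
\end{itemize}
\end{thm}

\begin{rem}[A larger threshold]
We have $\ds(t,\kappa)>\dsh(t)$ whenever $1\le\kappa<\cC(t)$. The known condition $\delta<t/(2+2\kappa-t)$ also uses the rank cap, since it makes $\A$ injective on the possible errors (Section~\ref{sec:prior}). The new threshold strictly exceeds both throughout $\max\{1,t-1\}<\kappa<\cC(t)$. Table~\ref{tab:values} gives examples.
\end{rem}

\begin{rem}[Exactness and error]
The necessity statement has no $1/\rr$ offset. For instance, the threshold for $\rr=1$ and $k=2$ is exactly $1$ at $r=1$, exactly $5/7$ at $r=2$, and exactly $1/\sqrt{2}$ at every $r\ge3$. The error bound (\ref{eq:err}) grows as the inverse of the distance to the threshold, whereas the bound in~\cite[Thm.~11]{Zhang2026} grows as its inverse square.
\end{rem}

\begin{table}[t]
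\centering
\caption{Two earlier sufficient conditions and the exact threshold}\label{tab:values}
\begin{tabular}{lccccc}
\hline
$(t,\kappa)$ & $(2,5/4)$ & $(2,3/2)$ & $(2,2)$ & $(3,5/2)$ & $(3,3)$\\
\hline
$\dsh(t)$ & $0.707$ & $0.707$ & $0.707$ & $0.816$ & $0.816$\\
$t/(2+2\kappa-t)$ & $0.800$ & $0.667$ & $0.500$ & $0.750$ & $0.600$\\
$\ds(t,\kappa)$ & $41/49\approx0.837$ & $13/17\approx0.765$ & $5/7\approx0.714$ & $33/37\approx0.892$ & $11/13\approx0.846$\\
\hline
\end{tabular}
\end{table}

\subsection{Extension to a prescribed regularization level}

As in~\cite{Zhang2026}, the hidden constant in (\ref{eq:err}) may grow as $\delta$ approaches the threshold. One often fixes this constant beforehand, for example by taking $\lambda\ge2\normop{\A^{*}(\xi)}$. We describe such a choice by a number $c\ge1$, through
\begin{equation}
\normop{\A^{*}(\xi)}\le\eta\lambda,\qquad\eta\coloneqq\frac{c-1}{c+1}.\label{eq:calib}
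\end{equation}
The noiseless case is $c=1$, and the choice just mentioned is $c=3$. Define
\begin{equation}
t_{c}\coloneqq\frac{2c+2}{c+2},\qquad
\kb\coloneqq\begin{cases}
c, & t\le t_{c},\\
t-1+\sqrt{(t-1)(t-1+c^{2})}, & t>t_{c},
\end{cases}\qquad\nu\coloneqq\min\{\kappa,\kb\},\label{eq:nu}
\end{equation}
and
\begin{equation}
\ds(t,\kappa,c)\coloneqq\begin{cases}
1, & \nu\le t-1,\\[0.5ex]
\dfrac{t}{2+2\nu-t}, & t-1<\nu\le c,\\[2ex]
\dfrac{\nu^{2}+c^{2}(t-1)}{\nu^{2}+c^{2}(2\nu-t+1)}, & \nu>\max\{c,t-1\}.
\end{cases}\label{eq:threshold-c}
\end{equation}
At $c=1$ we have $\kb=\cC(t)$, and (\ref{eq:threshold-c}) reduces to (\ref{eq:threshold}). We deduce Theorem~\ref{thm:main} from the following statement.

\begin{thm}[Prescribed calibration]\label{thm:calib}
Fix integers $r\ge\rr\ge1$ and $k\ge2$, and a real $c\ge1$. Write $\ds=\ds(k/\rr,r/\rr,c)$.
\begin{itemize}
\item \emph{(Sufficiency)} Assume that $k$ is even or $k\ge c+1$. Let $\rank(X_{\star})\le\rr$ and $\A\in\RIPm(\delta,k)$ with $\delta<\ds$. If $\lambda>0$ satisfies (\ref{eq:calib}), then all global minimizers in (\ref{eq:lasso}) obey
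\begin{equation}
\normF{X_{\lambda,r}-X_{\star}}\le\frac{12c}{\sqrt{1+c}}\cdot\frac{\sqrt{\rr}\,\lambda}{1-\delta/\ds},\qquad
\normtwo{\A(X_{\lambda,r}-X_{\star})}^{2}\le\frac{48\,\rr\lambda^{2}}{1-\delta/\ds}.\label{eq:err-c}
\end{equation}
\item \emph{(Necessity)} Let $\delta>\ds$ if $c$ or $\nu\rr$ is an integer, and let $\delta\ge\ds+1/\rr$ otherwise. There is an $X_{\star}$ of rank $\rr$ with the following property. For each $\lambda>0$, there are $\A\in\RIPm(\delta,k)$ and $\xi$ satisfying (\ref{eq:calib}) for which all global minimizers obey (\ref{eq:fail}). If $c=1$, then $\xi=0$ and $\A$ does not depend on $\lambda$.
\end{itemize}
\end{thm}

\begin{rem}[Convex relaxation]
The threshold is nonincreasing in $\kappa$ and constant for $\kappa\ge\kb$. Its final value, which governs the convex LASSO, is
\begin{equation}
\frac{t}{2+2c-t}\quad\text{if }t\le t_{c},\qquad\sqrt{\frac{t-1}{t-1+c^{2}}}\quad\text{if }t>t_{c}.\label{eq:convex}
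\end{equation}
This value tends to $\dsh(t)$ as $c\downarrow1$. For $\delta<\dsh(t)$, we may therefore choose $c\in(1,2]$ independently of $r$, and recover the guarantee of~\cite{Zhang2026} with constants that are uniform in the search rank.
\end{rem}

\begin{rem}[Integrality]
The parity hypothesis is automatic for $c\le2$, and the proof uses it only when $\kappa>c$ and $t\le t_{c}$. If it fails, sufficiency still applies at the even order $k-1$. The offset $1/\rr$ occurs only if $c$ is not an integer and $\kappa>\kb$. We do not determine the exact finite-rank threshold in these two situations. Neither arises in Theorem~\ref{thm:main}.
\end{rem}

\subsection{Extension to sparse vectors}

Let $b=Ax_{\star}+\xi$ with $\normzero{x_{\star}}\le\rr$. We keep the letters $\rr$ and $r$ for the true and search sparsities, and consider
\begin{equation}
x_{\lambda,r}\in\Argmin_{\normzero x\le r}\left\{ \tfrac{1}{2}\normtwo{Ax-b}^{2}+\lambda\normone x\right\} .\label{eq:lasso-vec}
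\end{equation}

\begin{thm}[Sparsity-restricted LASSO]\label{thm:vec}
Both parts of Theorems~\ref{thm:main} and~\ref{thm:calib} hold for (\ref{eq:lasso-vec}), with the same constants, after replacing rank by sparsity, $\RIPm$ by $\RIPv$, $\normF{\cdot}$ by $\normtwo{\cdot}$, and $\normop{\A^{*}(\xi)}$ by $\norminf{A^{T}\xi}$.
\end{thm}

\subsection{Organization}

Section~\ref{sec:prior} explains which parts of the threshold follow from earlier arguments. Section~\ref{sec:suff} derives the recovery bounds from one inequality, Proposition~\ref{prop:key}. Section~\ref{sec:nec} gives the counterexamples. Section~\ref{sec:key} proves Proposition~\ref{prop:key}, and Section~\ref{sec:conc} concludes.

\subsection*{Notation}

The Frobenius, nuclear, and spectral norms carry the subscripts F, nuc, and op. A vector is $j$-sparse if it has at most $j$ nonzero entries. Random vectors are bold, $x_{+}=\max\{x,0\}$, and $\Id$ is the identity operator on matrices. From Section~\ref{sec:suff} on, $\ds$ means $\ds(t,\kappa,c)$.

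\section{Prior Work \& Obstructions}\label{sec:prior}

Recht, Fazel, and Parrilo~\cite{RFP2010} introduced the matrix RIP. Cand\`es and Plan~\cite{CandesPlan2011} showed that it gives the matrix LASSO the error $O(\sqrt{\rr}\,\lambda)$, which is minimax optimal under Gaussian noise. For constrained nuclear-norm minimization, the curve $\dsh$ is due to Cai and A.~Zhang~\cite{CaiZhang2013,CaiZhang2014}, and R.~Zhang and Li~\cite{ZhangLi2018} completed its low-order branch. Wang, Zhang, and Wang~\cite{WZW2021} reached the high-order branch for the penalized estimator, with an error that depends on $\normtwo{\xi}$. The paper~\cite{Zhang2026}, which is the closest to ours, obtained both branches at the optimal rate.

The search rank also appears in guarantees for second-order critical points of the factored problem. McRae and R.~Y.~Zhang~\cite{McRaeZhang2026} proved recovery at all such points when $k\ge r+\rr$ and $\delta<1/(1+\sqrt{\rr/r})$, with an error inversely proportional to the distance from that threshold. Their order requirement is our first case $\kappa\le t-1$, in which global minima need only $\delta<1$. The difficult case for global minima is $k<r+\rr$, where RIP does not apply directly to the error.

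\subsection{Why Earlier Proofs Miss the Threshold}

The error $E=X_{\lambda,r}-X_{\star}$ obeys two constraints. It has rank at most $r+\rr$. It also lies in the cone, familiar from~\cite{BRT2009}, where the singular values after the first $\rr$ sum to at most $c$ times the first $\rr$. Each constraint alone gives a sufficient condition.

For the rank constraint, RIP of order $k$ implies RIP of order $n\ge k$ with constant $(2n/k-1)\delta$~\cite[Lem.~4.1]{CaiZhang2013}. At $n=r+\rr$, this constant is below one when $\delta<t/(2+2\kappa-t)$. This accounts for the sufficiency of (\ref{eq:threshold-c}) when $\kappa\le\max\{c,t-1\}$.

For the cone constraint, the head--tail estimate of~\cite[Prop.~14]{Zhang2026} gives recovery when
\[
\delta<\frac{t}{c^{2}+3-t}\quad(t<4/3),\qquad\delta<\sqrt{\frac{t-1}{t-1+c^{2}}}\quad(t\ge4/3).
\]
The second condition agrees with (\ref{eq:convex}) for $t>t_{c}$. For such $t$ and $\kappa\ge\kb$, our contributions are therefore the error bound and the converse. For example, the converse shows that $1/2$ is the exact threshold for the convex LASSO with $k=4\rr$ and $\lambda\ge2\normop{\A^{*}(\xi)}$, under worst-case noise. The first condition falls short of (\ref{eq:convex}) for every $c>1$.

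To go further, we must use both constraints in the same inequality. The sharp proofs in~\cite{CaiZhang2014,Zhang2026} apply RIP to two vectors that contain the same random sparse approximation of the tail. Its two coefficients have equal magnitude, so its measured energy cancels. The Euclidean norm of the tail cancels too, and that norm is the quantity which the rank cap bounds from below. We use an approximation whose fluctuation contributes with a known sign. The coefficients can then be unequal, and the Euclidean norm of the tail remains in the estimate.

\subsection{Why Earlier Counterexamples Leave a Gap}

The counterexamples in~\cite{DaviesGribonval2009,CaiZhang2014,Zhang2026} take $\A^{*}\A$ to be a multiple of the projection that removes one direction. The best direction would have $\cC(t)\rr$ equal singular values in its tail. This number is usually irrational, and rounding it produces the offset $1/\rr$. In Section~\ref{sec:nec} we round upward and compensate by weighting the two blocks of the operator differently. The RIP constant is then unchanged by the rounding.

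\section{Recovery Guarantees}\label{sec:suff}

It is convenient to write the threshold as
\begin{equation}
\ds=\frac{\theta}{2-\theta},\qquad\theta\coloneqq\min\left\{ 1,\frac{1+(t-1)\alpha^{2}}{1+\nu\alpha^{2}}\right\} ,\qquad\alpha\coloneqq\min\{1,c/\nu\},\label{eq:theta}
\end{equation}
and to measure the distance to it by
\begin{equation}
\varepsilon\coloneqq1-\frac{\delta}{\ds}=1+\delta-\frac{2\delta}{\theta}.\label{eq:eps}
\end{equation}
We always have $\kb>t-1$. For $t>t_{c}$, the number $\kb$ is the positive root of
\begin{equation}
x^{2}=(t-1)(2x+c^{2}),\label{eq:root}
\end{equation}
and it exceeds $c$. At $t=t_{c}$ this root equals $c$. The parameters therefore fall into three branches:
\begin{itemize}
\item \emph{Injective:} $\kappa\le\max\{c,t-1\}$. Here $\theta=\min\{1,k/(r+\rr)\}$.
\item \emph{Low-order:} $\kappa>\max\{c,t-1\}$ and $t\le t_{c}$. Here $\nu=c$ and $\theta=t/(1+c)$.
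\item \emph{High-order:} $\kappa>\max\{c,t-1\}$ and $t>t_{c}$. Here $\nu>c$ and $\theta=[\nu^{2}+c^{2}(t-1)]/[\nu^{2}+c^{2}\nu]<1$.
\end{itemize}

\begin{lem}[Properties of the threshold]\label{lem:param}
On the high-order branch,
\begin{equation}
c^{2}(\theta\nu-t+1)=(1-\theta)\nu^{2},\qquad\frac{\theta}{2}\le\frac{t-1}{\nu}\le\theta,\label{eq:param}
\end{equation}
and $\theta/2=(t-1)/\nu$ exactly when $\nu=\kb$. Across all branches, $\ds$ is continuous in $(\kappa,c)$. As a function of real $\kappa\ge1$, it is nonincreasing and $1$-Lipschitz, and it is strictly decreasing between $\max\{1,t-1\}$ and $\kb$.
\end{lem}
\begin{IEEEproof}
The identity rearranges the formula for $\theta$, and it implies $\theta\nu\ge t-1$. The inequality $\theta\nu\le2(t-1)$ is equivalent to $\nu^{2}\le(t-1)(2\nu+c^{2})$. By (\ref{eq:root}), this holds for $0<\nu\le\kb$, with equality only at $\kb$.

Continuity follows from (\ref{eq:nu}) and (\ref{eq:theta}). The function $\kappa\mapsto\theta$ is constant for $\kappa\le t-1$ and for $\kappa\ge\kb$. Strictly between these values,
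\[
-\frac{\partial\theta}{\partial\kappa}=\frac{\theta}{1+\kappa}\quad(\kappa<c),\qquad
-\frac{\partial\theta}{\partial\kappa}=\frac{c^{2}}{\kappa^{2}+c^{2}\kappa}\left(\frac{2(t-1)}{\kappa}-\theta\right)\quad(\kappa>c).
\]
Both expressions lie in $(0,1/2]$, the second by (\ref{eq:param}). Finally, $d\ds/d\theta=2/(2-\theta)^{2}\in(0,2]$.
\end{IEEEproof}

\begin{defn}[Head, tail, and slack]
For a vector $\sigma$, let $\sh$ retain its $\rr$ entries of largest magnitude, with ties broken arbitrarily, and let $\stl=\sigma-\sh$. Set
\[
\cH\coloneqq\normtwo{\sh},\qquad\cT\coloneqq\frac{\normone{\stl}}{\sqrt{\rr}},\qquad\cS\coloneqq\cH-\frac{\cT}{c}.
\]
\end{defn}

The slack $\cS$ measures how far $\sigma$ lies inside the cone $\cT\le c\cH$. A similar difference appears in the compatibility factors of~\cite{DHL2017}. All use of RIP is contained in the next statement.

\begin{prop}[Compatibility under a sparsity cap]\label{prop:key}
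Let $k\ge2$ be even or satisfy $k\ge c+1$, and let $A\in\RIPv(\delta,k)$ with $\delta<\ds$. If $\sigma\ne0$ is $(r+\rr)$-sparse and $\cS\ge0$, then $A\sigma\ne0$ and
\begin{equation}
\normtwo{A\sigma}^{2}\ge\frac{\varepsilon}{3}\,\cH\,\cS.\label{eq:key}
\end{equation}
\end{prop}

We prove it in Section~\ref{sec:key}. Optimality of the estimator bounds $\normtwo{A\sigma}^{2}$ from above by a multiple of the same slack. The slack then cancels, which is why only one power of $\varepsilon$ appears in the error.

\begin{lem}\label{lem:closure}
Let $k$ and $A$ be as in Proposition~\ref{prop:key}, and let $\lambda>0$. If an $(r+\rr)$-sparse vector $\sigma$ satisfies
\begin{equation}
\tfrac{1}{2}\normtwo{A\sigma}^{2}+\lambda\bigl(\normone{\stl}-\normone{\sh}\bigr)\le\eta\lambda\normone{\sigma},\label{eq:basic}
\end{equation}
then
\[
\normtwo{\sigma}\le\frac{12c}{\sqrt{1+c}}\cdot\frac{\sqrt{\rr}\,\lambda}{\varepsilon},\qquad\normtwo{A\sigma}^{2}\le\frac{48\,\rr\lambda^{2}}{\varepsilon}.
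\]
\end{lem}
\begin{IEEEproof}
Assume $\sigma\ne0$. Since $1+\eta=c(1-\eta)$ and $\normone{\sh}\le\sqrt{\rr}\,\cH$, inequality (\ref{eq:basic}) gives
\begin{equation}
\normtwo{A\sigma}^{2}\le2(1+\eta)\sqrt{\rr}\,\lambda\,\cS.\label{eq:upper}
\end{equation}
Hence $\cS\ge0$. Proposition~\ref{prop:key} gives $A\sigma\ne0$, so in fact $\cS>0$. Comparing (\ref{eq:key}) with (\ref{eq:upper}) yields
\[
\cH\le6(1+\eta)\sqrt{\rr}\,\lambda/\varepsilon.
\]
The bound on $\normtwo{A\sigma}^{2}$ follows from (\ref{eq:upper}), $\cS\le\cH$, and $1+\eta\le2$. Also $\norminf{\stl}\le\cH/\sqrt{\rr}$, so $\normtwo{\sigma}^{2}\le\cH^{2}+\cH\cT\le(1+c)\cH^{2}$. Substituting $1+\eta=2c/(1+c)$ finishes the proof.
\end{IEEEproof}

\subsection{Verification for vectors}

Let $\sigma=x_{\lambda,r}-x_{\star}$, which is $(r+\rr)$-sparse. The objective in (\ref{eq:lasso-vec}) is no larger at $x_{\lambda,r}$ than at $x_{\star}$. Under $\norminf{A^{T}\xi}\le\eta\lambda$, this gives
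\[
\tfrac{1}{2}\normtwo{A\sigma}^{2}+\lambda\bigl(\normone{x_{\star}+\sigma}-\normone{x_{\star}}\bigr)\le\ip{A^{T}\xi}{\sigma}\le\eta\lambda\normone{\sigma}.
\]
With $J=\supp(x_{\star})$, the difference of norms is at least $\normone{\sigma_{J^{c}}}-\normone{\sigma_{J}}\ge\normone{\stl}-\normone{\sh}$. Thus (\ref{eq:basic}) holds, and Lemma~\ref{lem:closure} gives the vector form of (\ref{eq:err-c}).

\subsection{Verification for matrices}

We use the reduction to singular values from~\cite[Sec.~III-B]{Zhang2026}. Write $E=X_{\lambda,r}-X_{\star}=U\diag(\sigma)V^{T}$ in SVD form, and define $Az=\A(U\diag(z)V^{T})$. The map $z\mapsto U\diag(z)V^{T}$ is an isometry that turns sparsity into rank. Hence $A\in\RIPv(\delta,k)$, and $\normzero{\sigma}=\rank(E)\le r+\rr$.

Comparing the objective at $X_{\lambda,r}$ and at $X_{\star}$ gives
\[
\tfrac{1}{2}\normtwo{A\sigma}^{2}+\lambda\bigl(\normnuc{X_{\star}+E}-\normnuc{X_{\star}}\bigr)\le\ip{\A^{*}(\xi)}{E}\le\eta\lambda\normone{\sigma}.
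\]
Mirsky's inequality~\cite{Mirsky1960} states that $\normnuc{X_{\star}+E}\ge\sum_{i}|\sigma_{i}(X_{\star})-\sigma_{i}(E)|$, where the singular values are in decreasing order. Because $\sigma_{i}(X_{\star})=0$ for $i>\rr$, this sum is at least $\normnuc{X_{\star}}-\normone{\sh}+\normone{\stl}$. So (\ref{eq:basic}) holds, and Lemma~\ref{lem:closure} proves (\ref{eq:err-c}).

\begin{IEEEproof}[Proof of sufficiency in Theorems~\ref{thm:main}, \ref{thm:calib}, and~\ref{thm:vec}]
We have just proved (\ref{eq:err-c}) for both estimators. Now suppose $\delta<\ds(t,\kappa)=\ds(t,\kappa,1)$. By continuity and $12/\sqrt{2}<9$, there is $c\in(1,2]$, depending only on $\delta,t,\kappa$, for which $\delta<\ds(t,\kappa,c)$ and the first bound in (\ref{eq:err-c}) is at most the bound in (\ref{eq:err}). Every odd $k\ge2$ satisfies $k\ge c+1$. Hence (\ref{eq:err}) holds for all $\lambda\ge\frac{c+1}{c-1}\normop{\A^{*}(\xi)}$, and likewise for vectors.
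\end{IEEEproof}

\section{Necessity by Counterexamples}\label{sec:nec}

As in~\cite[Sec.~IV]{Zhang2026}, the ground truth and a competing solution occupy two orthogonal blocks. For an integer $q\ge1$, set $d=\rr+q$ and
\[
\Pi_{1}=\diag(I_{\rr},0),\qquad\Pi_{2}=\diag(0,I_{q}),\qquad\V=\operatorname{span}\{\Pi_{1},\Pi_{2}\}\subseteq\R^{d\times d}.
\]
We identify $\R^{d\times d}$ with the measurement space $\R^{d^{2}}$.

\begin{defn}[Two-block operator]
A self-adjoint positive semidefinite operator $\M$ on $\R^{d\times d}$ is a \emph{two-block operator} if $\M(\V)\subseteq\V$ and $\M(\Pi_{1}-\beta\Pi_{2})=0$ for a specified $\beta>0$. Its \emph{width} is $q$ and its \emph{ratio} is $q\beta/\rr$.
\end{defn}

The first lemma shows that width at most $r$ and ratio below $c$ force recovery to fail.

\begin{lem}[Optimality]\label{lem:bad}
Let $\M$ be a two-block operator with width $q\le r$ and ratio $c'<c$. Let $\lambda>0$ and $\mu\ge0$ satisfy
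\begin{equation}
\mu(1+c'\beta)<(c-c')(1-\eta)\lambda.\label{eq:mu}
\end{equation}
Take $\A=(\M+\mu\Id)^{1/2}$ and $X_{\star}=\Pi_{1}$, and suppose $\A^{*}(\xi)=\eta\lambda(\Pi_{2}-\Pi_{1})$. Then all global minimizers in (\ref{eq:lasso}) are orthogonal to $X_{\star}$, and so obey (\ref{eq:fail}). The same holds if (\ref{eq:lasso}) is restricted to diagonal matrices.
\end{lem}
\begin{IEEEproof}
The matrix $\M(\Pi_{2})$ lies in $\V$ and is orthogonal to $\Pi_{1}-\beta\Pi_{2}$. It therefore equals $h(c'\Pi_{1}+\Pi_{2})$, and $h\ge0$ by semidefiniteness. Put $\hat{X}=y\Pi_{2}$, where
\[
y=\frac{h\beta-(1-\eta)\lambda}{h+\mu}\quad\text{if }h\beta>(1-\eta)\lambda,\qquad y=0\quad\text{otherwise}.
\]
Using $\M(\Pi_{1})=\beta\M(\Pi_{2})$, we find $\A^{*}(b-\A(\hat{X}))=\lambda Z$ with $Z=z_{1}\Pi_{1}+z_{2}\Pi_{2}$ and
\[
\lambda z_{1}=c'h(\beta-y)+\mu-\eta\lambda,\qquad\lambda z_{2}=h(\beta-y)-\mu y+\eta\lambda.
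\]
The choice of $y$ gives $0\le y\le\beta$ and $0\le z_{2}\le1$, with $z_{2}=1$ if $y>0$. In particular, $0\le h(\beta-y)\le(1-\eta)\lambda+\mu\beta$. Together with (\ref{eq:mu}), this yields
\[
-\eta\le z_{1}<c(1-\eta)-\eta=1.
\]
Let $\phi$ denote the objective in (\ref{eq:lasso}). Since $\ip Z{\hat{X}}=\normnuc{\hat{X}}$, every $X$ satisfies
\[
\phi(X)-\phi(\hat{X})=\tfrac{1}{2}\normtwo{\A(X-\hat{X})}^{2}+\lambda\bigl(\normnuc X-\ip ZX\bigr)\ge\lambda(1-|z_{1}|)\,|\ip{\Pi_{1}}X|.
\]
The last step uses $\normop{Z\pm(1-|z_{1}|)\Pi_{1}}\le1$. The matrix $\hat{X}$ is diagonal and has rank at most $r$. Every minimizer $X$ of either problem thus has $\phi(X)\le\phi(\hat{X})$, which forces $\ip{\Pi_{1}}X=0$.
\end{IEEEproof}

We next construct two-block operators at the threshold. When $\nu\rr$ is an integer, the projection used in~\cite{DaviesGribonval2009,CaiZhang2014,Zhang2026} suffices.

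\begin{lem}[RIP without rounding]\label{lem:rank-one}
If $q=\nu\rr$ is an integer, there is a two-block operator $\M$ of width $q$ and ratio $\min\{\nu,c\}$ with $\M^{1/2}\in\RIPm(\ds,k)$.
\end{lem}
\begin{IEEEproof}
Take $G=\Pi_{1}-\alpha\Pi_{2}$ with $\alpha$ from (\ref{eq:theta}), and set
\[
\M(X)=(1+\ds)\left(X-\frac{\ip GX}{\normF G^{2}}G\right).
\]
This is a two-block operator with ratio $\nu\alpha=\min\{\nu,c\}$. The $k$ largest squared singular values of $G$ sum to $\theta\normF G^{2}$. For $t<1$, this uses $\alpha=1$. Hence $\ip GX^{2}\le\theta\normF G^{2}\normF X^{2}$ whenever $\rank(X)\le k$. The claim follows from $(1+\ds)(1-\theta)=1-\ds$.
\end{IEEEproof}

Rounding the width requires an inequality between the two block traces of a low-rank matrix. Assume $p\coloneqq k-\rr\ge1$, and associate to $X\in\R^{d\times d}$ the numbers
\begin{equation}
u=\ip{\Pi_{1}}X,\quad v=-\ip{\Pi_{2}}X,\quad P_{1}=\normF{X\Pi_{1}}^{2}-\frac{u^{2}}{\rr},\quad P_{2}=\normF{X\Pi_{2}}^{2}-\frac{v^{2}}{p}.\label{eq:uv}
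\end{equation}

\begin{lem}[Block traces]\label{lem:trace}
If $\rank(X)\le k$, then $P_{1}\ge0$ and, for every $\zeta\in\R$,
\begin{equation}
-P_{2}\le\frac{\rr}{pk}(v+\zeta u)^{2}+\frac{\zeta^{2}\rr^{2}}{p^{2}}P_{1}.\label{eq:trace}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $Q$ be the orthogonal projector onto the column space of $X$, and put $x=\rr-\tr(Q\Pi_{1})\in[0,\rr]$. Then $\tr(Q\Pi_{2})\le p+x$. Since $\ip{\Pi_{i}}X=\ip{Q\Pi_{i}}{X\Pi_{i}}$, Cauchy--Schwarz gives
\[
u^{2}\le(\rr-x)\normF{X\Pi_{1}}^{2},\qquad v^{2}\le(p+x)\normF{X\Pi_{2}}^{2}.
\]
Thus $P_{1}\ge0$. If $x=0$, then also $P_{2}\ge0$ and we are done. Otherwise the two inequalities read
\[
u^{2}\le\frac{\rr(\rr-x)}{x}P_{1},\qquad-P_{2}\le\frac{x}{p(p+x)}v^{2}.
\]
Apply Cauchy--Schwarz to $|v|\le|v+\zeta u|+|\zeta u|$ to obtain
\[
v^{2}\le\left[\frac{\rr}{pk}(v+\zeta u)^{2}+\frac{\zeta^{2}\rr^{2}}{p^{2}}P_{1}\right]\left[\frac{pk}{\rr}+\frac{p^{2}(\rr-x)}{\rr x}\right].
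\]
The second bracket equals $p(p+x)/x$, which proves (\ref{eq:trace}).
\end{IEEEproof}

\begin{lem}[RIP with rounding]\label{lem:rounded}
If $c$ is an integer, $t>t_{c}$, and $\kappa\ge\kb$, there is a two-block operator $\M$ of width $q=\lceil\kb\rr\rceil\le r$ and ratio $c$ with $\M^{1/2}\in\RIPm(\ds,k)$.
\end{lem}
\begin{IEEEproof}
Here $\alpha=c/\kb<1$. Put $z=c\alpha\in(0,c)$ and $W=\rr+p\alpha^{2}\le k$. From (\ref{eq:root}) and Lemma~\ref{lem:param},
\begin{equation}
\kb\rr=p(2+z),\qquad\theta=\frac{2}{2+z},\qquad\rr=\frac{p\alpha(2+z)}{c},\qquad W=\frac{2p\alpha(1+z)}{c}.\label{eq:z}
\end{equation}
Because $p(2+c)$ is an integer, we have $p(2+z)\le q\le p(2+c)$. The weights
\[
w_{2}\coloneqq\frac{1}{2}\left(1-\frac{p(1+z)}{q-p}\right),\qquad w_{1}\coloneqq1-(1-w_{2})\alpha^{2}
\]
therefore lie in $[0,1]$, and
\begin{equation}
w_{2}\le\frac{c-z}{2(1+c)}.\label{eq:w2}
\end{equation}
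In the notation (\ref{eq:uv}), define the self-adjoint operator $\N$ by
\[
\ip X{\N(X)}=\frac{(u+\alpha v)^{2}}{W}+w_{1}P_{1}+w_{2}P_{2},
\]
and let $\M=(1+\ds)(\Id-\theta\N)$. The RIP inequalities for the quadratic form of $\M$ amount to $0\le\ip X{\N(X)}\le\normF X^{2}$ for $\rank(X)\le k$.

\emph{Upper bound.} Expanding gives
\[
\normF X^{2}-\ip X{\N(X)}=\frac{\rr}{pW}\left(v-\frac{\alpha p}{\rr}u\right)^{2}+(1-w_{2})(\alpha^{2}P_{1}+P_{2}).
\]
This is nonnegative by (\ref{eq:trace}) with $\zeta=-\alpha p/\rr$, because $W\le k$.

\emph{Lower bound.} Taking $\zeta=1/\alpha$ in (\ref{eq:trace}) gives
\[
\ip X{\N(X)}\ge\frac{\rr}{pk}\left(\frac{\alpha^{2}pk}{\rr W}-w_{2}\right)\left(v+\frac{u}{\alpha}\right)^{2}+\left(w_{1}-\frac{w_{2}\rr^{2}}{\alpha^{2}p^{2}}\right)P_{1}.
\]
By (\ref{eq:z}), the coefficient of $P_{1}$ is $[c^{2}-z^{2}-4(1+z)w_{2}]/c^{2}$. It is nonnegative by (\ref{eq:w2}) and $2(1+z)\le(1+c)(c+z)$. For the other coefficient, (\ref{eq:z}) and $k=\rr+p$ give
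\[
\frac{\alpha^{2}pk}{\rr W}=\frac{c^{2}+2z+z^{2}}{2(1+z)(2+z)}.
\]
This is at least the right side of (\ref{eq:w2}), since
\[
(1+c)(c^{2}+2z+z^{2})-(c-z)(1+z)(2+z)=(c-1)(c^{2}+2c-z)+z(z+1)(z+3)\ge0.
\]

\emph{Kernel.} Explicitly,
\[
\N(X)=\frac{u+\alpha v}{W}(\Pi_{1}-\alpha\Pi_{2})+w_{1}\left(X\Pi_{1}-\frac{u}{\rr}\Pi_{1}\right)+w_{2}\left(X\Pi_{2}+\frac{v}{p}\Pi_{2}\right),
\]
so $\V$ is invariant. Let $\beta=c\rr/q$ and $G=\Pi_{1}-\beta\Pi_{2}$, for which $u=\rr$ and $v=c\rr$. Then $(u+\alpha v)/W=1/\theta$, the $w_{1}$ term vanishes, and
\[
w_{2}\left(\frac{c\rr}{p}-\beta\right)=\frac{c\rr[q-p(2+z)]}{2pq}=\frac{\alpha-\beta}{\theta}.
\]
Hence $\N(G)=G/\theta$ and $\M(G)=0$.

\emph{Semidefiniteness.} On $\V^{\perp}$ we have $u=v=0$, so $\M\succeq0$ there because $w_{1},w_{2},\theta\le1$. The space $\V$ is spanned by $G$ and $\Pi_{1}$. We have $\M(G)=0$, and $\ip{\Pi_{1}}{\M(\Pi_{1})}\ge0$ by the upper bound, since $\rank(\Pi_{1})\le k$. So $\M\succeq0$ on $\V$ as well.
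\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity in Theorems~\ref{thm:main}, \ref{thm:calib}, and~\ref{thm:vec}]
We first find a two-block operator $\M_{0}$ of width at most $r$ and ratio at most $c$, such that $\M_{0}^{1/2}\in\RIPm(\delta_{0},k)$ for some $\delta_{0}\le1$ with $\delta_{0}<\delta$. If $\nu\rr$ is an integer, use Lemma~\ref{lem:rank-one}. If $c$ is an integer and $\nu\rr$ is not, then $\nu=\kb>c$, and Lemma~\ref{lem:rounded} applies. In both cases $\delta_{0}=\ds$. Otherwise, apply Lemma~\ref{lem:rank-one} at search rank $\lfloor\nu\rr\rfloor\ge\rr$. Lemma~\ref{lem:param} then gives $\delta_{0}<\ds+1/\rr\le\delta$.

For $\tau>0$, set $D=\Pi_{1}+(1+\tau)\Pi_{2}$ and $\M(X)=\M_{0}(XD)D$. This is a two-block operator of the same width. Its ratio is that of $\M_{0}$ divided by $1+\tau$, and so is below $c$. For $\rank(X)\le k$,
\[
(1-\delta_{0})\normF X^{2}\le\ip X{\M(X)}\le(1+\delta_{0})(1+\tau)^{2}\normF X^{2}.
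\]
Fix $\tau$ with $(1+\delta_{0})(1+\tau)^{2}<1+\delta$. Then $\A=(\M+\mu\Id)^{1/2}$ belongs to $\RIPm(\delta,k)$ for all small $\mu\ge0$.

If $c=1$, take $\mu=0$ and $\xi=0$. Lemma~\ref{lem:bad} applies for every $\lambda>0$. If $c>1$, take $\mu>0$ small enough that (\ref{eq:mu}) also holds. Now $\A$ is invertible, so some $\xi$ has $\A^{*}(\xi)=\eta\lambda(\Pi_{2}-\Pi_{1})$. This $\xi$ satisfies (\ref{eq:calib}), and Lemma~\ref{lem:bad} applies again.

For vectors, set $Ax=\A(\diag(x))$ and let $x_{\star}$ be the diagonal of $\Pi_{1}$. Then $A\in\RIPv(\delta,k)$ and $\norminf{A^{T}\xi}=\eta\lambda$. Problem (\ref{eq:lasso-vec}) is the diagonal restriction covered by Lemma~\ref{lem:bad}.
\end{IEEEproof}

\begin{rem}[The power of the margin]
The exponent of $\varepsilon$ in the Frobenius bound (\ref{eq:err-c}) cannot be improved in general. Let $\kappa<c$ and $\delta<\ds$, and let $\M_{0}$ come from Lemma~\ref{lem:rank-one}, so that $\beta=1$ and the ratio is $\kappa$. Take $\M=(1-\varepsilon)\M_{0}$ and $\mu=\varepsilon$, which gives $\A\in\RIPm(\delta,k)$. The value $\lambda=\varepsilon(1+\kappa)(1+c)/(c-\kappa)$ satisfies (\ref{eq:mu}), so Lemma~\ref{lem:bad} yields
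\[
\normF{X_{\lambda,r}-X_{\star}}\ge\sqrt{\rr}=\frac{c-\kappa}{(1+\kappa)(1+c)}\cdot\frac{\sqrt{\rr}\,\lambda}{\varepsilon}.
\]
\end{rem}

\section{Proof of Proposition~\ref{prop:key}}\label{sec:key}

Fix $A$ and $\sigma$ as in the proposition. Order the coordinates so that $|\sigma_{1}|\ge|\sigma_{2}|\ge\cdots$, and read $\sigma_{i}$ as zero beyond the ambient dimension. Since $\sigma\ne0$, we have $\cH>0$. Write
\[
\omega\coloneqq\frac{\cT}{c\cH}\in[0,1],\qquad\text{so that}\qquad\cH\cS=(1-\omega)\cH^{2}.
\]
We work with the symmetric form $B(x,y)\coloneqq(1+\delta)\ip xy-\ip{Ax}{Ay}$, and abbreviate $B[x]=B(x,x)$. In this notation, RIP says that
\begin{equation}
0\le B[x]\le2\delta\normtwo x^{2}\qquad\text{for all }k\text{-sparse }x.\label{eq:B}
\end{equation}

Cai and Zhang~\cite{CaiZhang2014} represent a dense vector as an average of sparse ones. We ask one more property of such a representation.

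\begin{defn}[Monotone atomization]
A \emph{$j$-atomization} of $x$ is a finitely supported random vector $\bm{x}$ with $\E[\bm{x}]=x$, which is always $j$-sparse and supported in $\supp(x)$, and which satisfies $\E\,Q(\bm{x})\ge Q(x)$ for every quadratic form $Q$ that is nonnegative on $2$-sparse vectors.
\end{defn}

The last property is Jensen's inequality for forms that may be indefinite, such as $B$. It is supplied by the pivotal sampling method of Deville and Till\'e~\cite{DevilleTille1998}, which is also known as dependent rounding~\cite{Srinivasan2001}.

\begin{lem}[Pivotal atomization]\label{lem:pivotal}
Let $j\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $\normzero x\le n$ and $j\le n$, then $x$ has a $j$-atomization with $\E\normtwo{\bm{x}}^{2}=(n/j)\normtwo x^{2}$.
\item[(b)] If $\norminf x\le\gamma$ and $\normone x\le j\gamma$, then $x$ has a $j$-atomization with $\E\normtwo{\bm{x}}^{2}=\gamma\normone x$.
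\end{enumerate}
\end{lem}
\begin{IEEEproof}
Assume $x\ne0$. For $i\in\supp(x)$, let $p_{i}=j/n$ in case (a) and $p_{i}=|x_{i}|/\gamma$ in case (b). Then $0<p_{i}\le1$ and $\sum_{i}p_{i}\le j$.

Run a random walk $\pi$ in the cube $[0,1]^{\supp(x)}$, starting from $(p_{i})$. If $\pi$ has two fractional coordinates $i$ and $i'$, the line $\pi+\R(e_{i}-e_{i'})$ meets the cube in a segment. Move to one of its endpoints, with the probabilities that keep the mean at $\pi$. If only one coordinate $i$ is fractional, do the same along $e_{i}$. Each step removes a fractional coordinate, and only a last step can change $\sum_{i}\pi_{i}$. The walk thus ends at a zero-one vector with at most $\lceil\sum_{i}p_{i}\rceil\le j$ ones.

The vector with entries $x_{i}\pi_{i}/p_{i}$ is a martingale that starts at $x$. Let $\bm{x}$ be its final value. Then $\E[\bm{x}]=x$ and $\E\normtwo{\bm{x}}^{2}=\sum_{i}x_{i}^{2}/p_{i}$, which gives the stated moments. Each increment $\Delta$ is $2$-sparse and has conditional mean zero, so it raises the expectation of $Q$ by $\E\,Q(\Delta)\ge0$.
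\end{IEEEproof}

A $j$-sparse vector is its own $j$-atomization, including the zero vector when $j=0$. The next lemma is the RIP comparison used on both remaining branches.

\begin{lem}[Unequal comparison]\label{lem:compare}
Let $g$ and $u$ have disjoint supports. Let $\bm{g}$ be an $i$-atomization of $g$ and $\bm{u}$ a $j$-atomization of $u$, with $i+j\le k$. If $|a_{1}'|\le a_{1}$ and $|a_{2}'|\le a_{2}$, then
\[
B[a_{1}g+a_{2}u]-B[a_{1}'g+a_{2}'u]\le2\delta\left(a_{1}^{2}\,\E\normtwo{\bm{g}}^{2}+a_{2}^{2}\,\E\normtwo{\bm{u}}^{2}\right).
\]
\end{lem}
\begin{IEEEproof}
Take $\bm{g}$ and $\bm{u}$ independent. Since $k\ge2$, the numbers $V_{1}=\E B[\bm{g}]-B[g]$ and $V_{2}=\E B[\bm{u}]-B[u]$ are nonnegative. Independence gives
\[
\E B[a_{1}\bm{g}+a_{2}\bm{u}]=B[a_{1}g+a_{2}u]+a_{1}^{2}V_{1}+a_{2}^{2}V_{2},
\]
and the same identity holds with primes. The difference to be bounded is therefore at most $\E B[a_{1}\bm{g}+a_{2}\bm{u}]-\E B[a_{1}'\bm{g}+a_{2}'\bm{u}]$. Both random vectors are $k$-sparse, so (\ref{eq:B}) applies to each.
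\end{IEEEproof}

\subsection{Injective branch}

Both $B[x]$ and $2\delta\normtwo x^{2}-B[x]$ satisfy (\ref{eq:B}). Applying Lemma~\ref{lem:pivotal}(a) with $j=k$ to these two forms recovers the order conversion of~\cite[Lem.~4.1]{CaiZhang2013}:
\begin{equation}
\bigl|\normtwo{Ax}^{2}-\normtwo x^{2}\bigr|\le\left(\frac{2n}{k}-1\right)\delta\normtwo x^{2}\qquad\text{for }n\ge k,\ \normzero x\le n.\label{eq:convert}
\end{equation}
On the injective branch, take $n=\max\{k,r+\rr\}=k/\theta$. Then (\ref{eq:eps}) gives $\normtwo{A\sigma}^{2}\ge\varepsilon\normtwo{\sigma}^{2}$. This proves both claims of Proposition~\ref{prop:key}, since $\normtwo{\sigma}^{2}\ge\cH\cS$.

\subsection{High-order branch}

On this branch $\rr<k<n\coloneqq r+\rr$. The value of the threshold enters through a scalar inequality.

\begin{lem}\label{lem:scalar}
For every real $0<\ell\le r$,
\[
\frac{\theta\ell-(k-\rr)}{\ell^{2}}\le\frac{1-\theta}{c^{2}\rr}.
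\]
\end{lem}
\begin{IEEEproof}
The left side increases up to $\ell_{0}=2(k-\rr)/\theta$ and decreases afterward. By Lemma~\ref{lem:param}, either $\nu\rr=r\le\ell_{0}$ or $\nu\rr=\ell_{0}$. In both cases the maximum over $(0,r]$ is at $\ell=\nu\rr$. There, the identity in (\ref{eq:param}) gives equality.
\end{IEEEproof}

We split $\sigma$ into big and small entries, in the manner of~\cite{CaiZhang2014}. The splitting index is chosen as in the formula for the $k$-support norm~\cite{AFS2012}. Let $L_{j}=\sum_{i>j}|\sigma_{i}|$, and let $j$ be the least index in $\{\rr,\dots,k-1\}$ with
\[
|\sigma_{j+1}|\le\gamma\coloneqq\frac{L_{j}}{k-j}.
\]
Such an index exists, because $k-1$ qualifies. If $j>\rr$, minimality gives $(k-j+1)|\sigma_{j}|>|\sigma_{j}|+L_{j}$, so
\begin{equation}
|\sigma_{i}|>\gamma\qquad\text{for }\rr<i\le j.\label{eq:big}
\end{equation}
Let $g$ retain the first $j$ entries of $\sigma$, let $u=\sigma-g$, and put $\cG=\normtwo g\ge\cH$. Define
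\begin{equation}
a\coloneqq\max\left\{ \frac{\theta}{2},\frac{k-j}{n-j}\right\} ,\qquad\ell\coloneqq\frac{k-j}{a},\qquad\beta\coloneqq a\gamma,\qquad\cK\coloneqq(\theta-a)\ell\beta^{2}.\label{eq:a}
\end{equation}
By (\ref{eq:param}), $(k-j)/(n-j)\le(k-\rr)/r\le(t-1)/\nu\le\theta$. Hence
\begin{equation}
0\le\theta-a\le a\le1,\qquad0<\ell\le n-j,\qquad\beta\le\gamma,\qquad\ell\beta=\normone u.\label{eq:a-facts}
\end{equation}
One may picture $u$ as being replaced by a flat vector of length $\ell$ and height $\beta$. The next lemma bounds the cost $\cK$ of that vector.

\begin{lem}[Tail cost]\label{lem:cost}
One has $\cK\le(1-\theta)(\cG^{2}-\cH\cS)$.
\end{lem}
\begin{IEEEproof}
Set $\ell'=\ell+j-\rr\le r$. From (\ref{eq:big}) and $\beta\le\gamma$,
\[
\ell'\beta\le\normone{\stl}=\omega c\sqrt{\rr}\,\cH,\qquad(j-\rr)\beta^{2}\le\cG^{2}-\cH^{2}.
\]
Using $a\ell=k-j$, and then Lemma~\ref{lem:scalar} at $\ell'$, we obtain
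\begin{align*}
\cK & =\beta^{2}\bigl[\theta\ell'-(k-\rr)\bigr]+(1-\theta)(j-\rr)\beta^{2}\\
 & \le(1-\theta)\omega^{2}\cH^{2}+(1-\theta)(\cG^{2}-\cH^{2}).
\end{align*}
Finally, $(1-\omega^{2})\cH^{2}\ge\cH\cS$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:key} on the high-order branch]
Lemma~\ref{lem:pivotal}(b) gives a $(k-j)$-atomization $\bm{u}$ of $u$ with $\E\normtwo{\bm{u}}^{2}=\gamma\normone u=\ell\beta^{2}/a$. Set
\[
x=g+au,\qquad y=x-\theta\sigma=(1-\theta)g-(\theta-a)u,\qquad\cR=\cG^{2}+a\ell\beta^{2}.
\]
By (\ref{eq:a-facts}), Lemma~\ref{lem:compare} applies with $\bm{g}=g$. It gives $\theta B(x+y,\sigma)=B[x]-B[y]\le2\delta\cR$. In view of (\ref{eq:eps}), this is
\begin{equation}
\ip{A(x+y)}{A\sigma}\ge\varepsilon\cR+(1+\delta)\bigl(\ip{x+y}{\sigma}-\cR\bigr).\label{eq:high-lower}
\end{equation}

We now use the sparsity cap. Either $2a=\theta$, or else $\ell=n-j\ge\normzero u$ and Cauchy--Schwarz gives $\normtwo u^{2}\ge\normone u^{2}/\ell=\ell\beta^{2}$. In both cases $(2a-\theta)\normtwo u^{2}\ge(2a-\theta)\ell\beta^{2}$. With Lemma~\ref{lem:cost}, it follows that
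\begin{equation}
\ip{x+y}{\sigma}-\cR=(1-\theta)\cG^{2}+(2a-\theta)\normtwo u^{2}-a\ell\beta^{2}\ge(1-\theta)\cG^{2}-\cK\ge(1-\theta)\cH\cS.\label{eq:high-gain}
\end{equation}

To bound the left side of (\ref{eq:high-lower}), write $\rho=(1+\delta)(1-\theta)$. The vector $y$ is the mean of the $k$-sparse vector $(1-\theta)g-(\theta-a)\bm{u}$. Jensen's inequality and RIP give
\[
\normtwo{Ay}^{2}\le(1+\delta)\left[(1-\theta)^{2}\cG^{2}+\frac{\theta-a}{a}\cK\right]\le2\rho\,\cG^{2},
\]
where the last step uses (\ref{eq:a-facts}) and Lemma~\ref{lem:cost}. Since $x+y=\theta\sigma+2y$ and $\cR\ge\cG^{2}$, inequalities (\ref{eq:high-lower}) and (\ref{eq:high-gain}) yield
\begin{equation}
\varepsilon\cG^{2}+\rho\,\cH\cS\le\normtwo{A\sigma}^{2}+2\sqrt{2\rho}\,\cG\normtwo{A\sigma}.\label{eq:high-final}
\end{equation}
In particular $A\sigma\ne0$, which settles the case $\cS=0$. If $\cS>0$, the last term in (\ref{eq:high-final}) is at most $\rho\,\cH\cS+2\cG^{2}\normtwo{A\sigma}^{2}/(\cH\cS)$. Because $\cH\cS\le\cG^{2}$, we conclude that
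\[
\varepsilon\cG^{2}\le\frac{3\cG^{2}}{\cH\cS}\normtwo{A\sigma}^{2},
\]
which is (\ref{eq:key}).
\end{IEEEproof}

\subsection{Low-order branch}

Here $\theta=t/(1+c)$, and the sparsity cap plays no role. Rescale $\sigma$ so that $\cH^{2}=\rr$. Then $\norminf{\stl}\le1$ and $\normone{\stl}=\omega c\rr$. Define
\[
\cX\coloneqq\frac{B(\sh,\stl)}{c\rr^{2}},\qquad\cY\coloneqq\frac{B[\sh]}{\rr^{2}}.
\]
We divide the order $k$ between a sample of the head and a sample of the tail, an idea of Zhang and Li~\cite{ZhangLi2018}. With Lemma~\ref{lem:compare}, the resulting inequality is affine in the share given to the tail, so that share need not be an integer.

\begin{lem}[Low-order comparison]\label{lem:low}
For every real $j$ with $(k-\rr)_{+}\le j\le\lfloor k/2\rfloor$,
\begin{equation}
(k-2j)\cY+2j\cX\le2\delta\left(1-(1-\omega)\frac{j}{k}\right).\label{eq:low}
\end{equation}
\end{lem}
\begin{IEEEproof}
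Both sides are affine in $j$ and the endpoints are integers, so we may assume that $j$ is an integer. Put $i=k-j$. Then $\max\{1,j\}\le i\le\rr$. By Lemma~\ref{lem:pivotal}(a), $\sh$ has an $i$-atomization with second moment $\rr^{2}/i$. If $j\ge1$, then Lemma~\ref{lem:pivotal}(b) with $\gamma=c\rr/j\ge1$ gives a $j$-atomization of $\stl$ with second moment $\omega c^{2}\rr^{2}/j$. Apply Lemma~\ref{lem:compare} with
\[
a_{1}=\frac{i}{\rr},\qquad a_{1}'=\frac{j}{\rr},\qquad a_{2}=-a_{2}'=\frac{j}{c\rr}.
\]
The result is
\[
(i^{2}-j^{2})\cY+2(i+j)j\cX\le2\delta(i+\omega j).
\]
If $j=0$, the same inequality follows by taking $u=0$ in Lemma~\ref{lem:compare}. Divide by $i+j=k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:key} on the low-order branch]
Take $j=kc/(2+2c)$. Then $k-j=k/t_{c}\le\rr$. Also $j=k/2-k/(2+2c)\le\lfloor k/2\rfloor$, because $k$ is even or $k\ge c+1$. So Lemma~\ref{lem:low} applies. Its left side is
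\[
\frac{k}{1+c}(\cY+c\cX)=\frac{\theta B(\sh,\sigma)}{\cH^{2}}.
\]
We have $j/k\ge1/4$, and $2\delta/\theta\ge1-\varepsilon$ by (\ref{eq:eps}). Therefore
\begin{equation}
\frac{\ip{A\sh}{A\sigma}}{\cH^{2}}=1+\delta-\frac{B(\sh,\sigma)}{\cH^{2}}\ge\varepsilon+\frac{(1-\varepsilon)(1-\omega)}{4}\ge\frac{3\varepsilon+(1-\omega)}{4}.\label{eq:low-final}
\end{equation}
This shows that $A\sigma\ne0$.

Next, $\normtwo{A\sh}^{2}\le2\cH^{2}$. For $k\ge\rr$ this follows from RIP. For $k<\rr$ it follows from (\ref{eq:convert}), since $(2/t-1)\delta\le(2/\theta-1)\delta<1$. Squaring (\ref{eq:low-final}), and using Cauchy--Schwarz on the left and the arithmetic--geometric mean inequality on the right, gives
\[
\frac{2\normtwo{A\sigma}^{2}}{\cH^{2}}\ge\frac{3}{4}\varepsilon(1-\omega).
\]
Thus $\normtwo{A\sigma}^{2}\ge\frac{3}{8}\varepsilon\cH\cS$, which completes the proof of Proposition~\ref{prop:key}.
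\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We have determined the RIP threshold for global minima of the rank-restricted matrix LASSO, and of its sparse counterpart, for all integers $k\ge2$ and $r\ge\rr\ge1$. At a fixed RIP order, overparameterization has a cost even at global optimality. The threshold equals one while $r\le k-\rr$, decreases strictly until $r$ reaches $\cC(t)\rr$, and equals $\dsh(t)$ from then on. The proof rests on a sparse approximation that obeys Jensen's inequality for the indefinite form $B$, which lets the rank cap and the cone constraint enter one estimate.

For a prescribed calibration $c>1$, two finite-rank cases remain open. They are odd orders $k<c+1$ on the low-order branch, and noninteger $c$ with $\kappa>\kb$. Theorem~\ref{thm:calib} bounds the threshold from both sides in each case.

\begin{thebibliography}{99}
\bibitem{Zhang2026} R.~Y. Zhang, ``Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO,'' arXiv:2608.29018, 2026.
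\bibitem{RFP2010} B.~Recht, M.~Fazel, and P.~A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' \emph{SIAM Rev.}, vol.~52, 2010.
\bibitem{CandesPlan2011} E.~J. Cand\`es and Y.~Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{CaiZhang2013} T.~T. Cai and A.~Zhang, ``Sharp RIP bound for sparse signal and low-rank matrix recovery,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~35, 2013.
\bibitem{CaiZhang2014} T.~T. Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{ZhangLi2018} R.~Zhang and S.~Li, ``A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
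\bibitem{WZW2021} W.~Wang, F.~Zhang, and J.~Wang, ``Low-rank matrix recovery via regularized nuclear norm minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~54, 2021.
\bibitem{McRaeZhang2026} A.~D. McRae and R.~Y. Zhang, ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381, 2026.
\bibitem{BRT2009} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol.~37, 2009.
\bibitem{DaviesGribonval2009} M.~E. Davies and R.~Gribonval, ``Restricted isometry constants where $\ell^{p}$ sparse recovery can fail for $0<p\le1$,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{DHL2017} A.~S. Dalalyan, M.~Hebiri, and J.~Lederer, ``On the prediction performance of the Lasso,'' \emph{Bernoulli}, vol.~23, 2017.
\bibitem{Mirsky1960} L.~Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.}, vol.~11, 1960.
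\bibitem{DevilleTille1998} J.-C. Deville and Y.~Till\'e, ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, vol.~85, 1998.
\bibitem{Srinivasan2001} A.~Srinivasan, ``Distributions on level-sets with applications to approximation algorithms,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2001.
\bibitem{AFS2012} A.~Argyriou, R.~Foygel, and N.~Srebro, ``Sparse prediction with the $k$-support norm,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2012.
\end{thebibliography}

\end{document}
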